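\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\deq}{\triangleq}

\title{Generalized Entropy and the Characterization of Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize learnability in Vapnik's general setting in terms of the generalized entropy alone. The results hold for randomized learners, every bounded loss function, every action space and every countable sample space.
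We first show that two moduli of the entropy determine the minimax excess risk up to a factor of $\log n$, with no dependence on the size of either space. One is the bias of the entropy of the empirical distribution. The other is the Jensen gap between two distributions that share a sample. The logarithmic factor is necessary.
We then show that a problem is learnable if and only if the entropy of the empirical distribution converges uniformly and a scale-sensitive dimension is finite at every scale. This dimension measures the largest Assouad cube whose coordinate flips are not required to commute.
Neither condition implies the other. In particular, there is a zero-one loss whose minimum risk is estimated by the minimum empirical risk at rate $\sqrt{\log n/n}$, while every learner has worst-case excess risk $1$ at every sample size.
\end{abstract}

\tableofcontents

\section{Introduction}

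\subsection{Generalized entropy and learnability}
Let $\sZ$ be a finite or countable sample space, $\sA$ an arbitrary action space, and $\ell:\sZ\times\sA\to[0,1]$ a loss function. Write $P\ell_a\deq\E_P[\ell(Z,a)]$. The \emph{generalized entropy} \cite{GD} of a distribution $P$ is its minimum risk,
\begin{align}
H(P)\deq\inf_{a\in\sA}P\ell_a .
\end{align}
It is concave, takes values in $[0,1]$, and satisfies $|H(P)-H(Q)|\le\TV(P,Q)$.
A \emph{learner} assigns to each sample in $\sZ^n$ a finitely supported distribution on $\sA$, from which its output $\hat a$ is drawn. The \emph{minimax excess risk} is
\begin{align}
R_n\deq\inf_{\text{learners}}\ \sup_P\ \big(\E[P\ell_{\hat a}]-H(P)\big),
\end{align}
where the sample is i.i.d.\ from $P$. The problem is \emph{learnable} if $R_n\to0$. This is the general setting of learning \cite{Vapnik,SSSS}. It includes proper classification and regression, clustering, and stochastic optimization.

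Xu \cite{Xu} proposed to analyze excess risk through the continuity of $H$. In the frequentist part of that work, $P$ is compared with the empirical distribution $\wh P_n$. In the Bayesian part, the true model is compared with a second model drawn from the posterior. Both comparisons yield sufficient conditions for learning. We ask which properties of $H$ are necessary and sufficient.

\subsection{Two moduli of the entropy}
The answer has one ingredient for each of the two comparisons. The first is
\begin{align}
G_n\deq\sup_P\big(H(P)-\E H(\wh P_n)\big).
\end{align}
By concavity, $G_n$ is nonnegative and nonincreasing. One sample point changes $H(\wh P_n)$ by at most $1/n$, so $G_n\to0$ if and only if $H(\wh P_n)\to H(P)$ in probability, uniformly in $P$. We call this property \emph{empirical continuity}.

For the second, define the \emph{Jensen gap} \cite{BR} of distributions $P_1,\dots,P_k$ as
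\begin{align}
\Delta(P_1,\dots,P_k)\deq H\Big(\frac1k\sum_{i=1}^kP_i\Big)-\frac1k\sum_{i=1}^kH(P_i)
=\inf_{a\in\sA}\frac1k\sum_{i=1}^k\big(P_i\ell_a-H(P_i)\big). \label{eq:gap}
\end{align}
It lies in $[0,1]$ and is the price of serving all $k$ distributions with one action.

\begin{definition}
Two random distributions $P,P'$, each taking finitely many values, \emph{share a sample of size $n$} if there is a random $S\in\sZ^n$ whose conditional law given $P$ is $P^{\otimes n}$ and whose conditional law given $P'$ is $P'^{\otimes n}$. The \emph{two-point modulus} is
\begin{align}
J_n\deq\sup\E\,\Delta(P,P'),
\end{align}
where the supremum is over all such pairs.
\end{definition}

A draw from a prior and a draw from the resulting posterior share a sample. Le Cam's two-point bound is another special case: swapping two fixed distributions on the overlap of their sample laws gives $J_n\ge(1-\TV(P_0^{\otimes n},P_1^{\otimes n}))\Delta(P_0,P_1)$.

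\subsection{Main results}
In Section~\ref{sec:rate} we prove that for every problem and every $n\ge2$,
\begin{align}
R_n\ge\frac12\Big(J_n+G_{n^2}-\frac1n\Big),\qquad
R_{6n}\le\lceil6\log_2n\rceil J_n+G_{n^2}+\frac3n. \label{eq:intro}
\end{align}
A learner must find one action that suits all distributions consistent with its data. By \eqref{eq:intro}, under empirical continuity it is enough that they can be suited two at a time. No triangle inequality for $\Delta$ is assumed.

In Section~\ref{sec:dim} we replace $J_n$ by a dimension $\dim_\gamma$, whose definition involves no learner, prior or sample. We prove that
\begin{align}
\text{learnability}\iff G_n\to0\ \text{ and }\ \dim_\gamma<\infty\ \text{ for all }\gamma>0,
\end{align}
with explicit bounds on the sample complexity in both directions. In Section~\ref{sec:sep} we show that neither condition can be dropped, and that the logarithm in \eqref{eq:intro} is needed.

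\subsection{Novelty}
Learnability is characterized by a dimension for several particular losses. The VC dimension does this for binary classification \cite{Vapnik}, and the fat-shattering dimension for agnostic regression \cite{ABCH}. The dimension of Daniely and Shalev-Shwartz \cite{DS} does it for improper multiclass classification \cite{BCDMY}, with optimal rates obtained in \cite{Pabbaraju}.

In the general setting, uniform convergence is not necessary for learning. Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} showed that learnability is equivalent to the existence of a stable approximate empirical risk minimizer, and that it implies empirical continuity. Other broad criteria are stated through leave-one-out prediction rules \cite{AHKKV,DKY}. To our knowledge, no characterization by explicit obstructions was known for arbitrary losses. Two-point bounds are known to be tight for estimating linear functionals over convex models \cite{DL,PW}, where the decision is a real number. Here the decision is arbitrary.

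Some restriction on $\sZ$ is unavoidable. Ben-David et al.\ \cite{BHMSY} gave a problem on $[0,1]$, with finitely supported distributions, whose learnability is independent of ZFC. Its entropy is identically zero. Our results show that a characterization does exist on countable spaces.

We use several known ideas. Our cubes adapt the pseudo-cubes of \cite{DS}, and the passage from the absence of cubes to a short list is modeled on \cite{BCDMY}. We remove the list by the pinning argument of \cite{Montanari,RT}. The example in Section~\ref{sec:hyp} rests on groups of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS}, which were brought to learning theory in \cite{BCDMY}. The main new argument is the repeated doubling of posteriors in Lemma~\ref{lm:double}.

\section{Bounds on minimax excess risk}\label{sec:rate}

\subsection{General results}
\begin{theorem}\label{th:rate}
For all $n\ge1$ and $N\ge2$,
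\begin{align}
R_n&\ge\max\Big\{J_n,\ G_N-\frac nN\Big\}, \label{eq:lb}\\
R_{6n}&\le\lceil3\log_2N\rceil J_n+G_N+\frac1N+\frac2n. \label{eq:ub}
\end{align}
\end{theorem}

Taking $N=n^2$ gives \eqref{eq:intro}. Taking $N=\lceil n^{1/\alpha}\rceil$ shows that the two-point modulus alone governs the rate, as soon as the entropy converges at any polynomial speed.

\begin{corollary}
If $G_n=O(n^{-\alpha})$ for some $\alpha>0$, then $J_n\le R_n$ and $R_{6n}=O(J_n\log n+1/n)$.
\end{corollary}

\begin{proof}[Proof of \eqref{eq:lb}]
Fix a learner with sample size $n$ and worst-case excess risk $r$. If $P,P'$ share a sample, run the learner on it. Both $P\ell_{\hat a}-H(P)$ and $P'\ell_{\hat a}-H(P')$ have expectation at most $r$, and their average is at least $\Delta(P,P')$ by \eqref{eq:gap}. Hence $J_n\le r$.

The other bound is a variant of a resampling argument in \cite{SSSS}. Draw $Z_1,\dots,Z_N$ from $P$, and run the learner on $n$ points drawn from them with replacement. Then $\E[\wh P_N\ell_{\hat a}]\le\E H(\wh P_N)+r$. Given the indices drawn, at least $N-n$ of the $Z_i$ are independent of $\hat a$, and each of these has expected loss at least $H(P)$. Thus $\E[\wh P_N\ell_{\hat a}]\ge H(P)-n/N$.
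\end{proof}

\subsection{Upper bound via posterior replicas}
By a \emph{prior} we mean a distribution $\pi$ on finitely many finitely supported distributions on $\sZ$. For $P\sim\pi$ and an i.i.d.\ sample $Z^r$ from $P$, the Bayes risk and the minimum excess risk \cite{XR} are
\begin{align}
\beta_r(\pi)\deq\E H\big(\E[P\,|\,Z^r]\big),\qquad \MER_r(\pi)\deq\beta_r(\pi)-\E H(P).
\end{align}
By concavity, $\beta_r(\pi)\le\beta_0(\pi)$. The following reduction is proved in Appendix~\ref{app}.

\begin{lemma}\label{lm:minimax}
$R_{2n}\le\sup_\pi\MER_n(\pi)+2/(n+1)$.
\end{lemma}

We need to allow observations that carry more information than a sample point. An \emph{experiment} consists of a random parameter $W$, observations $O_1,O_2,\dots$ that are i.i.d.\ given $W$, and a map $\zeta$ from observations to $\sZ$. Both $W$ and $O_1$ take finitely many values. Let $P_W$ be the law of $\zeta(O_1)$ given $W$. A \emph{replica} of $W$ given a random variable $D$ is a variable $W'$ such that $W,W'$ are conditionally i.i.d.\ given $D$. Define
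\begin{align}
\rho_t\deq\E\,\Delta(P_W,P_{W'}),\qquad W'\text{ a replica of $W$ given }O^t .
\end{align}

\begin{lemma}\label{lm:double}
Suppose every experiment satisfies $\min_{0\le t\le n}\rho_t\le\eta$. Then for every prior $\pi$ and $N\ge2$,
\begin{align}
\MER_{3n}(\pi)\le\lceil3\log_2N\rceil\,\eta+G_N+\frac1N+\frac1n .
\end{align}
\end{lemma}

The proof grows a binary tree of posteriors. Each level doubles the number of distributions served by one action, at a cost of $\eta$. The observations of a level are divided among its nodes, so a single branch receives only about $2n$ observations however deep the tree is.

\begin{proof}
Let $T=\lceil3\log_2N\rceil$. We construct random priors $\pi_u$ for binary strings $u$ of length at most $T$, starting with $\pi_\emptyset=\pi$.

Suppose the priors at level $s<T$ have been constructed, and condition on the history so far. Consider the experiment with parameter $W=(P_u)_{u\in\{0,1\}^s}$, where the $P_u\sim\pi_u$ are independent. An observation is a pair $(U,Z)$, with label $U$ uniform on $\{0,1\}^s$ and $Z\sim P_U$. Let $\zeta(U,Z)=Z$, so that $P_W=2^{-s}\sum_uP_u$. Choose $t_s\le n$ with $\rho_{t_s}\le\eta$. Draw a fresh $W$ and $t_s$ observations, and add only the observations to the history.

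The likelihood factorizes over the labels. Hence the posterior of $W$ is a product, whose $u$th factor is $\pi_u$ updated by the observations with label $u$. Define both $\pi_{u0}$ and $\pi_{u1}$ to be this factor.

\smallskip\noindent\emph{Step 1: each level costs at most $\eta$.}
Let
\begin{align}
\Phi_s\deq\E H\Big(2^{-s}\sum_{u\in\{0,1\}^s}P_u\Big),
\end{align}
where the $P_u\sim\pi_u$ are independent given the history that defines level $s$. At level $s+1$, the families $(P_{u0})_u$ and $(P_{u1})_u$ are two independent draws from the posterior of $W$. The average of either family has expected entropy $\Phi_s$, and the midpoint of the two averages has expected entropy $\Phi_{s+1}$. So $\Phi_{s+1}-\Phi_s=\E\rho_{t_s}\le\eta$, and
\begin{align}
\Phi_T\le\E_\pi H(P)+T\eta. \label{eq:s1}
\end{align}

\noindent\emph{Step 2: the leaves can be replaced by their means.}
Condition on the whole history. For $u\in\{0,1\}^T$, let $\bar P_u$ be the mean of $\pi_u$, and let $\bar P=2^{-T}\sum_u\bar P_u$. Draw independent $P_u\sim\pi_u$, independent uniform labels $U_1,\dots,U_N$, and points $Z_i\sim P_{U_i}$. By concavity, the expected entropy of the empirical distribution of $Z^N$ is at most $\E H(2^{-T}\sum_uP_u)$.

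Given distinct labels, the $Z_i$ are independent with laws $\bar P_{U_i}$. The law of $Z^N$ is therefore within total variation distance $N^22^{-T}\le1/N$ of $\bar P^{\otimes N}$. Averaging over the history and using concavity again,
\begin{align}
\Phi_T\ge\E H(\bar P)-G_N-\frac1N\ge2^{-T}\sum_u\E H(\bar P_u)-G_N-\frac1N. \label{eq:s2}
\end{align}

\noindent\emph{Step 3: each branch sees few observations.}
Fix a leaf $u$ with prefixes $u_0,\dots,u_T$. Let $c_s$ be the number of observations at level $s$ with label $u_s$, and let $C_s=\sum_{j<s}c_j$. Put $X_s=\beta_{3n-C_s}(\pi_{u_s})$ if $C_s\le3n$, and $X_s=1$ otherwise.

Condition on the history before level $s$ is run and on the labels drawn at that level. Then $\pi_{u_{s+1}}$ is the posterior of $\pi_{u_s}$ after $c_s$ points from a draw of $\pi_{u_s}$. If $C_{s+1}\le3n$, the conditional expectation of $X_{s+1}$ is $X_s$, by the tower property. Otherwise $X_{s+1}=1\ge X_s$. Hence
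\begin{align}
\beta_{3n}(\pi)=X_0\le\E X_T\le\E H(\bar P_u)+\PP[C_T>3n]. \label{eq:s3}
\end{align}
We may draw $n$ labels at each level and use the first $t_s$. This gives $C_T\le n+Y$, where $Y$ is a sum of independent ${\rm Binomial}(n,2^{-s})$ variables over $1\le s<T$. The mean and variance of $Y$ are at most $n$, so $\PP[C_T>3n]\le1/n$ by Chebyshev's inequality. Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves the lemma.
\end{proof}

By Lemma~\ref{lm:minimax}, the hypothesis of Lemma~\ref{lm:double} implies
\begin{align}
R_{6n}\le\lceil3\log_2N\rceil\,\eta+G_N+\frac1N+\frac2n. \label{eq:master}
\end{align}

\begin{proof}[Proof of \eqref{eq:ub}]
If $W'$ is a replica given $O^n$, then $(W',O^n)$ has the law of $(W,O^n)$. So $P_W$ and $P_{W'}$ share the sample $(\zeta(O_i))_{i\le n}$, and $\rho_n\le J_n$. Apply \eqref{eq:master} with $\eta=J_n$.
\end{proof}

\subsection{Example: convex models}
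Suppose the distribution is known to lie in a set $\mathcal P$. Define $R_n(\mathcal P)$ and $J_n(\mathcal P)$ by restricting all distributions to $\mathcal P$.

\begin{corollary}
If $\sZ$ is finite, $\mathcal P$ is convex and $n\ge2$, then
\begin{align}
J_n(\mathcal P)\le R_n(\mathcal P),\qquad R_{3n}(\mathcal P)\le\lceil3\log_2(|\sZ|n^2)\rceil J_n(\mathcal P)+\frac3n .
\end{align}
\end{corollary}
\begin{proof}
The proof of the lower bound is unchanged. For a prior on $\mathcal P$, every experiment in the proof of Lemma~\ref{lm:double} has $P_W\in\mathcal P$, so that proof applies with $\eta=J_n(\mathcal P)$. Take $N=|\sZ|n^2$, and use $G_N\le\sup_P\E\TV(\wh P_N,P)\le\frac12\sqrt{|\sZ|/N}$ together with \eqref{eq:finite} in the appendix.
\end{proof}

\section{Characterization of learnability}\label{sec:dim}

\subsection{General results}
\begin{definition}\label{def:cube}
Let $\gamma>0$. A \emph{$\gamma$-cube of dimension $d$} consists of a finite nonempty set $\sV$, involutions $\sigma_1,\dots,\sigma_d$ of $\sV$, and distributions $P_1^v,\dots,P_d^v$ for each $v\in\sV$, such that for all $v$ and $i$:
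\begin{enumerate}[label={\rm(C\arabic*)},leftmargin=*]
\item $P_j^{\sigma_iv}=P_j^v$ for all $j\ne i$;
\item $\Delta(P_i^v,P_i^{\sigma_iv})\ge\gamma$;
\item $\Delta(P_1^v,\dots,P_d^v)\le\gamma/4$.
\end{enumerate}
The \emph{cube dimension} $\dim_\gamma$ is the supremum of such $d$, or $0$ if there is none.
\end{definition}

Thus one action is nearly optimal, on average, for the $d$ distributions at a vertex. The flip $\sigma_i$ exchanges the $i$th of them for an incompatible one and leaves the others alone.

When the flips commute, this is the configuration used in Assouad's lemma \cite{Yu}. For example, a shattered set $x_1,\dots,x_d$ in binary classification gives a $\frac12$-cube with $\sV=\{0,1\}^d$ and $P_i^v=\delta_{(x_i,v_i)}$. In general, the flips may generate a noncommutative group.

Define the sample complexities of learning and of empirical continuity by
\begin{align}
m(\eps)\deq\min\{n\ge1:R_n\le\eps\},\qquad k(\eps)\deq\min\{N\ge2:G_N+1/N\le\eps\},
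\end{align}
with $\min\emptyset=\infty$.

\begin{theorem}\label{th:char}
A problem is learnable if and only if $G_n\to0$ and $\dim_\gamma<\infty$ for every $\gamma>0$.
More precisely, for $0<\eps<1$,
\begin{align}
m(\eps)\ge\frac12\max\big\{\eps\,k(3\eps),\ \dim_{5\eps}\big\}. \label{eq:mlb}
\end{align}
If the two conditions hold, then
\begin{align}
m(\eps)\le6b\Big(d+\Big\lceil\frac{\log(d+1)}{\gamma^2}\Big\rceil\Big), \label{eq:mub}
\end{align}
where
\[
\gamma=\frac{\eps}{15\lceil3\log_2k(\eps/3)\rceil},\qquad d=\dim_\gamma+1,\qquad
b=\max\Big\{k(\gamma/8),\Big\lceil\frac{128}{\gamma^2}\log\frac{2d}\gamma\Big\rceil\Big\}.
\]
\end{theorem}

\noindent{\bf Remark.} The upper bound is linear in the cube dimension up to logarithms. Its proof only needs to exclude cubes in which every $P_i^v$ is the empirical distribution of $b$ points.

\subsection{Lower bound via cubes}
Assouad's argument does not use commutativity.

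\begin{lemma}\label{lm:assouad}
Suppose a configuration satisfies {\rm(C1)} and {\rm(C2)}, and satisfies {\rm(C3)} with $\gamma'$ in place of $\gamma/4$. Then $R_n\ge(1-n/d)\gamma-\gamma'$.
\end{lemma}
\begin{proof}
Let $v$ be uniform on $\sV$ and $P^v=\frac1d\sum_iP_i^v$. For every action $a$,
\begin{align}
P^v\ell_a-H(P^v)\ge\frac1d\sum_{i=1}^d\big(P_i^v\ell_a-H(P_i^v)\big)-\gamma',
\end{align}
and each summand is nonnegative. Generate each sample point by choosing a uniform index $j$ and drawing from $P_j^v$. With probability at least $1-n/d$, the index $i$ is never chosen. On this event the sample has the same law under $v$ and $\sigma_iv$, by (C1). Averaging over these two vertices and using \eqref{eq:gap} and (C2), the $i$th summand at $a=\hat a$ has conditional expectation at least $\gamma$.
\end{proof}

\subsection{Upper bound via linear programming duality}
Fix $0<\gamma\le1$ and $d\ge1$ such that there is no $\gamma$-cube of dimension $d$. Call a $d$-tuple of distributions \emph{coherent} if its Jensen gap is at most $\gamma/4$. For a tuple $v$, write $v_{-i}$ for $v$ with its $i$th entry deleted.

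\begin{lemma}\label{lm:farkas}
Let $\mathcal B$ be a finite set of distributions. There are sets $I_i(w)\subset\mathcal B$, for $i\le d$ and $w\in\mathcal B^{d-1}$, such that:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item any $B,B'\in I_i(w)$ satisfy $\Delta(B,B')<\gamma$;
\item every coherent $v\in\mathcal B^d$ satisfies $v_i\in I_i(v_{-i})$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Join two coherent tuples $v,v'\in\mathcal B^d$ by an \emph{$i$-edge} if $v_{-i}=v'_{-i}$ and $\Delta(v_i,v_i')\ge\gamma$. Consider the following system in nonnegative variables $\mu(v)$ and $x(e)$, indexed by coherent tuples and edges:
\begin{align}
\sum_v\mu(v)=1,\qquad \sum_{i\text{-edges }e\ni v}x(e)=\mu(v)\quad\text{for all }v,i .
\end{align}
If it is feasible, it has a rational solution. Clear denominators and take $\mu(v)$ copies of each $v$. For each $i$, the equations let us match all the copies in pairs, with $x(e)$ pairs along each $i$-edge $e$. These matchings are the involutions of a $\gamma$-cube of dimension $d$, a contradiction.

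So the system is infeasible. By Farkas' lemma, there are real numbers $g_i(v)$ such that $g_i(v)+g_i(v')\le0$ on every $i$-edge and $\sum_ig_i(v)>0$ for every coherent $v$. Let $I_i(w)$ consist of the entries $v_i$ of the coherent tuples with $v_{-i}=w$ and $g_i(v)>0$. The first inequality gives (a), and the second gives (b).
\end{proof}

Now let $p=\gamma/(2d)$, and fix $b$ with
\begin{align}
G_b\le\gamma/8,\qquad b\ge128\gamma^{-2}\log(1/p). \label{eq:b}
\end{align}
A \emph{batch} from $P$ is the empirical distribution of $b$ independent draws from $P$. Empirical continuity lets us read Jensen gaps from batches.

\begin{lemma}\label{lm:batch}
If $B,B'$ are independent batches from $P,Q$, then
\begin{align}
\big|\E\Delta(B,B')-\Delta(P,Q)\big|\le\gamma/4, \label{eq:bias}
\end{align}
and $\PP[\Delta(B,B')<\gamma]\ge p^2$ implies $\Delta(P,Q)\le2\gamma$. Moreover, $d$ independent batches from $P$ are coherent with probability at least $1-\gamma/2$.
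\end{lemma}
\begin{proof}
In a sample of size $2b$ from $(P+Q)/2$, the number of points drawn from $P$ is ${\rm Binomial}(2b,\frac12)$. Its empirical distribution can thus be coupled with $(B+B')/2$ at expected total variation distance at most $1/(2\sqrt b)$. Together with concavity, this gives
\[
0\le H\Big(\frac{P+Q}2\Big)-\E H\Big(\frac{B+B'}2\Big)\le G_{2b}+\frac1{2\sqrt b}\le\frac\gamma4 .
\]
Both $H(P)-\E H(B)$ and $H(Q)-\E H(B')$ lie in $[0,\gamma/8]$, so \eqref{eq:bias} follows.

Each of the $2b$ points changes $\Delta(B,B')$ by at most $1/b$. If $\Delta(P,Q)>2\gamma$, then $\E\Delta(B,B')>3\gamma/2$, and McDiarmid's inequality gives $\PP[\Delta(B,B')<\gamma]\le e^{-b\gamma^2/4}<p^2$.

The Jensen gap of $d$ batches from $P$ has mean at most $G_b\le\gamma/8$. Each of the $db$ points changes it by at most $2/(db)$. It therefore exceeds $\gamma/4$ with probability at most $e^{-db\gamma^2/128}\le\gamma/2$.
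\end{proof}

\begin{lemma}\label{lm:pin}
Let $L=\lceil\gamma^{-2}\log(d+1)\rceil$. Every experiment satisfies $\rho_t\le5\gamma$ for some $t\le b(d+L)$.
\end{lemma}
\begin{proof}
Divide the observations into blocks $Y_1,Y_2,\dots$ of length $b$. Let $B_j$ be the batch obtained by applying $\zeta$ to $Y_j$. Apply Lemma~\ref{lm:farkas} to the finite set of possible batches.

\smallskip\noindent\emph{Step 1: a list of compatible families.}
Let $v=(B_1,\dots,B_d)$. Let $\mathcal F_i$ be the set of distributions from which a fresh batch falls in $I_i(v_{-i})$ with probability at least $p$. By Lemma~\ref{lm:farkas}(a) and Lemma~\ref{lm:batch},
\begin{align}
\Delta(P,Q)\le2\gamma\quad\text{for all }P,Q\in\mathcal F_i. \label{eq:family}
\end{align}
Let $K$ be the first $i$ with $P_W\in\mathcal F_i$, and let $K=0$ if there is none. Given $W$ and $v_{-i}$, the batch $B_i$ is a fresh batch from $P_W$. Hence $\PP[B_i\in I_i(v_{-i}),\,P_W\notin\mathcal F_i]\le p$. By Lemma~\ref{lm:farkas}(b) and Lemma~\ref{lm:batch},
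\begin{align}
\PP[K=0]\le\gamma/2+dp=\gamma. \label{eq:fail}
\end{align}

\noindent\emph{Step 2: removing the index $K$.}
By the chain rule for Shannon mutual information,
\[
\sum_{j=d}^{d+L-1}I(K;Y_{j+1}\,|\,Y^j)\le\log(d+1).
\]
Choose $j$ whose term is at most $\gamma^2$, and put $D=Y^j$. Let $\nu_D$ and $\nu_{D,K}$ be the conditional laws of $B_{j+1}$ given $D$ and given $(D,K)$. Pinsker's and Jensen's inequalities give $\E\TV(\nu_D,\nu_{D,K})\le\gamma/\sqrt2$.

Write $\Psi(\nu)$ for the mean of $\Delta(B,B')$ under $\nu\otimes\nu$, so that $|\Psi(\nu)-\Psi(\nu')|\le2\TV(\nu,\nu')$. Let $W''$ be a replica of $W$ given $(D,K)$. Since $K$ is a function of $(W,D)$, the batch $B_{j+1}$ is a fresh batch from $P_W$ given $(W,D,K)$. Applying \eqref{eq:bias} once to replicas given $D$ and once to replicas given $(D,K)$,
\begin{align}
\rho_{bj}\le\E\Psi(\nu_D)+\frac\gamma4
\le\E\Psi(\nu_{D,K})+\sqrt2\gamma+\frac\gamma4
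\le\E\Delta(P_W,P_{W''})+\sqrt2\gamma+\frac\gamma2 .
\end{align}
The families $\mathcal F_i$ are determined by $D$. So when $K\ne0$, both $P_W$ and $P_{W''}$ lie in $\mathcal F_K$. By \eqref{eq:family} and \eqref{eq:fail}, the last expectation is at most $3\gamma$. Thus $\rho_{bj}\le5\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
For \eqref{eq:mlb}, assume $n=m(\eps)$ is finite. With $N=\lceil n/\eps\rceil$, the bound \eqref{eq:lb} gives $G_N+1/N\le\eps+(n+1)/N\le3\eps$. Hence $k(3\eps)\le2n/\eps$. A $5\eps$-cube of dimension at least $2n$ would give $R_n\ge5\eps/4$ by Lemma~\ref{lm:assouad}, so $\dim_{5\eps}<2n$.

For \eqref{eq:mub}, the stated $b$ satisfies \eqref{eq:b}, and there is no $\gamma$-cube of dimension $d$. By Lemma~\ref{lm:pin}, we can apply \eqref{eq:master} with $n=b(d+L)$, $\eta=5\gamma$ and $N=k(\eps/3)$. This gives $R_{6n}\le\eps/3+\eps/3+2/n\le\eps$.

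The two bounds together prove the equivalence.
\end{proof}

\section{Independence of the two conditions}\label{sec:sep}

\subsection{Commuting flips}
Empirical continuity already excludes large classical Assouad cubes.

\begin{lemma}
If there is a $\gamma$-cube of dimension $d$ whose flips commute, then $G_n\ge3\gamma/4-n^2/d$.
\end{lemma}
\begin{proof}
Fix a vertex $v_0$. Let $v=\sigma_1^{s_1}\cdots\sigma_d^{s_d}v_0$ with $s$ uniform on $\{0,1\}^d$. By commutativity and (C1), $P_i^v$ depends only on $s_i$. Put $P^v=\frac1d\sum_iP_i^v$ and $P=\E P^v$. Concavity, (C2) and (C3) give
\[
H(P)\ge\frac1d\sum_i\E H(P_i^v)+\gamma\ge\E H(P^v)+\frac{3\gamma}4 .
\]
Samples of size $n$ from $P$ and from the random $P^v$ can be coupled to agree unless an index $i$ is chosen twice. So under $P$ we have $\E H(\wh P_n)\le\E H(P^v)+n^2/d$.
\end{proof}

The second condition of Theorem~\ref{th:char} therefore adds something only through noncommuting flips. The next example shows that it does.

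\subsection{Example: empirical continuity without learnability}\label{sec:hyp}
We use the following result of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS}, in the form given in \cite{BCDMY}.

\begin{theorem}[\cite{JS,BCDMY}]\label{th:JS}
For every $d\ge2$ there is a finite group $F$ with subgroups $F_1,\dots,F_d$ such that:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $\bigcap_{j\ne i}F_j\not\subset F_i$ for every $i$;
\item the graph $\Gamma_d$ on the cosets $gF_i$, in which distinct cosets are adjacent when they intersect, has no induced cycle of length four.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sep}
For every integer $\tau\ge1$ there is a problem on a countable sample space such that, for all $n\ge1$,
\begin{align}
G_n\le6\sqrt{\frac{(2^\tau-1)\log(2n)}{n}},\qquad J_n\le\frac1\tau,\qquad R_n=1 .
\end{align}
For $\tau=1$, the loss takes values in $\{0,1\}$.
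\end{theorem}
\begin{proof}
Let $\sZ$ be the vertex set of the disjoint union of the graphs $\Gamma_d$, and let $q=2^\tau-1$. An action is a sequence $(C_1,\dots,C_q)$ of cliques. Its loss at $z$ is $(\log_2r)/\tau$ if $r$ is the first index with $z\in C_r$, and is $1$ if there is no such index.

\smallskip\noindent\emph{The bound on $J_n$.}
Given two actions, interleave their sequences and keep the first $q$ terms. At every point, the new loss exceeds the smaller of the two old losses by at most $1/\tau$. So $\Delta(P,Q)\le1/\tau$ for all $P,Q$.

\smallskip\noindent\emph{The bound on $G_n$.}
A graph on $h\ge1$ vertices with no induced four-cycle has at most $h^2$ maximal cliques \cite{Farber}. We recall the proof. Delete a vertex $x$. The maximal cliques $C$ for which $C\setminus\{x\}$ is maximal in the smaller graph are determined by $C\setminus\{x\}$. Any other maximal clique $C$ contains $x$, and some $y\notin C$, not adjacent to $x$, is adjacent to all of $C\setminus\{x\}$. The common neighbors of $x$ and $y$ form a clique, so $C$ consists of these neighbors and $x$. There are at most $h-1$ such $C$, and the bound follows by induction.

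Now draw $n$ pairs $(Z_i,Z_i')$ from $P\otimes P$ and condition on the unordered pairs. Let $\sA'$ be the set of actions formed from maximal cliques of the graph induced on these points. Then $|\sA'|\le(2n)^{2q}$. Enlarging a clique cannot increase the loss, so $H(\wh P_n)$ is attained in $\sA'$. Therefore
\[
H(\wh P_{2n})-H(\wh P_n)\le\max_{a\in\sA'}\frac1{2n}\sum_{i=1}^n\big(\ell(Z_i',a)-\ell(Z_i,a)\big).
\]
The orders within the pairs are independent and uniform. Each quantity in the maximum is thus centered and $\frac1{4n}$-subgaussian, which gives
\[
\E H(\wh P_{2n})-\E H(\wh P_n)\le\sqrt{q\log(2n)/n}.
\]
Since $\sZ$ is countable, $\E\TV(\wh P_n,P)\to0$, and so $\E H(\wh P_n)\to H(P)$. Summing over the sample sizes $2^jn$ and using $\sum_{j\ge0}\sqrt{(j+1)2^{-j}}<6$ proves the bound.

\smallskip\noindent\emph{The value of $R_n$.}
Fix $d>n$ and give the vertex $gF_i$ of $\Gamma_d$ the color $i$. Vertices of the same color are not adjacent. For a set $I$ of colors let $F_I=\bigcap_{i\in I}F_i$, with $F_\emptyset=F$. For $i\notin I$, let $\kappa(I,i)=[F_I:F_I\cap F_i]$. This is the number of vertices of color $i$ that meet any given left coset of $F_I$. It is at least $2$ by Theorem~\ref{th:JS}(a).

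Take $j\notin I\cup\{i\}$. The group $F_I$ contains two distinct cosets of $F_{I\cup\{j\}}$, and they lie in distinct vertices of color $j$. By Theorem~\ref{th:JS}(b), these two vertices have at most one common neighbor of color $i$. Hence
\[
\kappa(I,i)\ge2\kappa(I\cup\{j\},i)-1\ge\kappa(I\cup\{j\},i)+1,
\]
and by induction $\kappa(I,i)\ge d-|I|$.

Let $g$ be uniform on $F$, and let $P_g$ be uniform on the clique $\{gF_1,\dots,gF_d\}$. Then $H(P_g)=0$. Given a sample of size $n$ with color set $I$, the element $g$ is uniform on a coset of $F_I$. For $i\notin I$, the vertex $gF_i$ is then uniform on $\kappa(I,i)\ge d-n$ vertices. A clique has at most one vertex of each color, so it contains a fresh point with conditional probability at most $n/d+1/(d-n)$. It follows that
\[
R_n\ge1-q\Big(\frac nd+\frac1{d-n}\Big).
\]
Letting $d\to\infty$ completes the proof.
\end{proof}

The case $\tau=1$ shows that the implication from learnability to empirical continuity in \cite{SSSS} has no converse. In \cite[Section~3.4]{Xu}, convergence of the entropy and small excess risk are both derived from a uniform law of large numbers. The second cannot be derived from the first, for any learner.

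Now take $n=4^\tau$ and let $\tau$ grow. Then $G_{n^2}\to0$ and $J_n\le2/\log_2n$, while $R_{6n}=1$. So the factor $\lceil6\log_2n\rceil$ in \eqref{eq:intro} is optimal up to a constant.

\subsection{Example: finite dimension without empirical continuity}
\begin{theorem}
There is a problem with $\dim_\gamma<\infty$ for all $\gamma>0$ and $G_n=1$ for all $n$.
\end{theorem}
\begin{proof}
Let $\sZ$ be the disjoint union of sets $\sZ_\tau$ of size $4^\tau$, for $\tau\ge1$. An action orders each $\sZ_\tau$. Its loss at the point of rank $r$ in $\sZ_\tau$ is $\min\{1,(\log_2r)/\tau\}$. For $P$ uniform on $\sZ_\tau$, we have $H(P)\ge1-2^{-\tau}$ and $H(\wh P_n)\le(\log_2n)/\tau$. Hence $G_n=1$.

The orderings are chosen separately, so every Jensen gap is a sum of nonnegative contributions from the sets $\sZ_\tau$. Interleaving two orderings shows that the sets with $\tau>4/\gamma$ together contribute at most $\gamma/4$ to the gap of any pair. Change the loss to zero on these sets. A $\gamma$-cube of dimension $d$ for the original loss then satisfies (C2) with $3\gamma/4$ and still satisfies (C3). By Lemma~\ref{lm:assouad}, the modified problem has minimax excess risk at least $\gamma/8$ for all $n\le d/2$. Its loss vanishes outside a finite set, so it is learnable by empirical risk minimization \cite[Section~3.2]{Xu}. Thus $d$ is bounded.
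\end{proof}

\section{Possible improvements and extensions}
The results above leave three questions open.
\begin{itemize}[leftmargin=*]
\item Sharp rates from cubes. Theorem~\ref{th:rate} determines the risk up to a necessary logarithm. The bounds in Theorem~\ref{th:char} are further apart: the lower bound is essentially the maximum of two complexities, and the upper bound is essentially their product at a finer scale. We do not know whether a weighted version of the cube dimension closes this gap.

\item Improper learning. Our learner competes with every action that it may output. If the benchmark is a smaller class, the mixture of two compatible distributions need not be fitted well by that class, and the argument of Lemma~\ref{lm:double} cannot be iterated.

\item The size of a separation. The graphs in Theorem~\ref{th:JS} are very large. It would be useful to know how small a sample space can be if its minimum risk can be estimated from a constant number of points while learning requires $d$ points.
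\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:minimax}}\label{app}
First let $\mathcal P$ be any set of distributions on a fixed finite subset of $\sZ$. We claim that
\begin{align}
R_n(\mathcal P)\le\sup_{\pi\text{ on }\mathcal P}\MER_n(\pi). \label{eq:finite}
\end{align}
Take a finite $\delta$-net of $\mathcal P$ in total variation. The vectors of excess risks that learners attain on the net form a bounded convex set. By the minimax theorem, the minimax excess risk on the net equals the largest Bayes excess risk of a prior $\pi$ on the net, and the Bayes excess risk of $\pi$ is $\MER_n(\pi)$. The excess risk of any learner is $(n+2)$-Lipschitz in $P$ with respect to $\TV$. Letting $\delta\to0$ proves \eqref{eq:finite}.

For a countable space, we truncate at the largest observed point, as in the learner for finite sets of integers in \cite{BHMSY}. Identify $\sZ$ with $\{1,2,\dots\}$ or an initial segment of it. Let $z^*$ be the maximum of the first $n$ of $2n$ sample points, and let $P^*$ be the image of $P$ under $z\mapsto\min\{z,z^*\}$. A fresh point exceeds $z^*$ with probability at most $1/(n+1)$, so $\E\TV(P,P^*)\le1/(n+1)$.

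Given $z^*$, the images of the last $n$ points are i.i.d.\ from $P^*$. Apply to them a learner that is within $\delta$ of minimax for the distributions on $\{1,\dots,z^*\}$. By \eqref{eq:finite}, its expected excess risk under $P^*$ is at most $\sup_\pi\MER_n(\pi)+\delta$. The excess risks of an action under $P$ and $P^*$ differ by at most $2\TV(P,P^*)$. Letting $\delta\to0$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{GD} P.~D. Gr\"unwald and A.~P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol.~32, 2004.

\bibitem{Vapnik} V.~N. Vapnik, \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

\bibitem{Xu} A.~Xu, ``Continuity of generalized entropy and statistical learning,'' arXiv:2012.15829, 2020.

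\bibitem{BR} J.~Burbea and C.~R. Rao, ``On the convexity of some divergence measures based on entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler, ``Scale-sensitive dimensions, uniform convergence, and learnability,'' \emph{J. ACM}, vol.~44, 1997.

\bibitem{DS} A.~Daniely and S.~Shalev-Shwartz, ``Optimal learners for multiclass problems,'' in \emph{COLT}, 2014.

\bibitem{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff, ``A characterization of multiclass learnability,'' in \emph{FOCS}, 2022.

\bibitem{Pabbaraju} C.~Pabbaraju, ``The optimal sample complexity of multiclass and list learning,'' arXiv:2604.24749, 2026.

\bibitem{AHKKV} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas, ``Optimal learners for realizable regression: PAC learning and online learning,'' in \emph{NeurIPS}, 2023.

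\bibitem{DKY} S.~Dughmi, Y.~H. Kalayci, and G.~York, ``Is transductive learning equivalent to PAC learning?'' arXiv:2405.05190, 2024.

\bibitem{DL} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{BHMSY} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, ``Learnability can be undecidable,'' \emph{Nat. Mach. Intell.}, vol.~1, 2019.

\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.

\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.

\bibitem{JS} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski, ``Hyperbolic Coxeter groups of large dimension,'' \emph{Comment.\ Math.\ Helv.}, vol.~78, 2003.

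\bibitem{XR} A.~Xu and M.~Raginsky, ``Minimum excess risk in Bayesian learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{Yu} B.~Yu, ``Assouad, Fano, and Le Cam,'' in \emph{Festschrift for Lucien Le Cam}. Springer, 1997.

\bibitem{Farber} M.~Farber, ``On diameters and radii of bridged graphs,'' \emph{Discrete Math.}, vol.~73, 1989.
\end{thebibliography}

\end{document}
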